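\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\Var}{Var}
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}[prop]{Corollary}
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{remark}[prop]{Remark}
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{definition}[prop]{Definition}

\begin{document}

\title{Iterated integration by parts and\\ sharp information bounds for sums of random vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nourdin, Peccati and Swan bounded the standardised Fisher information of a Gaussian perturbation of a normalised sum of $n$ independent isotropic vectors by $\frac{t^2}{1-t}\frac{S^2}{n}$, where $S$ is the Stein discrepancy of the summands and $1-t$ is the variance of the noise. For Stein matrices whose second moments are bounded in operator norm, we show that the best dimension-free factor as $n\to\infty$ is $\max(t^2,2t^3)$. Our explicit inequality also covers the noiseless case $t=1$ if the summands have finite Fisher information, and that information enters only through an exponentially small term. For i.i.d.\ summands with a Poincar\'e inequality and eventually finite Fisher information, we then expand Fisher information and relative entropy to every order in $1/n$, with dimension-free constants. For log-concave summands in $\R^d$ these expansions hold once $n$ exceeds a multiple of $\log(2d)$.
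\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be independent random vectors in $\R^d$ which are \emph{isotropic}, that is, centered with identity covariance. Put $W_n=n^{-1/2}\sum_iX_i$ and $W_n^{(t)}=\sqrt t\,W_n+\sqrt{1-t}\,Z$, with $Z$ an independent standard Gaussian vector. Suppose that each $X_i$ has a \emph{Stein matrix} $\tau_i$, and let $S^2=\frac1n\sum_iE|\tau_i(X_i)-\Id|^2$. Nourdin, Peccati and Swan \cite[Section V]{NPS} expressed the \emph{score} of $W_n^{(t)}$ through Stein matrices, and deduced that its standardised Fisher information satisfies
\begin{equation}\label{eq:nps}
J_{st}(W_n^{(t)})\le\frac{t^2}{1-t}\,\frac{S^2}{n}.
\end{equation}
This bound has the right order in $n$, but it blows up as the noise is removed and says nothing about $W_n$.

In this paper we find the sharp form of \eqref{eq:nps}. Let $s>0$ bound the second moments of the matrices $\tau_i(X_i)-\Id$ in operator norm; the largest of the numbers $E|\tau_i(X_i)-\Id|^2$ is always such a bound. Our main result (Theorem \ref{thm:main}) implies that, for $n\ge3(1+s)$ and $0<t\le1$,
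\begin{equation}\label{eq:intro}
J_{st}(W_n^{(t)})\le\Big(\max(t^2,2t^3)+\frac{(1+17s)t^2}{n-2}\Big)\frac{S^2}{n-1}
+n\Big(\frac{s}{1+s}\Big)^{n-1}\sum_{i=1}^nJ_{st}(X_i^{(t)}).
\end{equation}
The factor $\max(t^2,2t^3)$ is optimal for every $t$, and the base $s/(1+s)$ is optimal at $t=1$ (Proposition \ref{prop:sharp}). The extremal laws change at $t=1/2$: they are high-dimensional Gaussian scale mixtures below this value, and Gamma laws above it. For summands of finite relative entropy there is an entropic version, with the optimal constant $1/3$ (Corollary \ref{cor:ent}). None of these results needs a spectral gap.

Most known bounds without added noise concern i.i.d.\ copies of a vector $X$. When the Stein discrepancy and the Fisher information are finite, the HSI inequality of \cite{LNP} gives the entropic rate $(\log n)/n$; see also \cite{CFP}. Under a Poincar\'e inequality with constant $\kappa$, the rate $1/n$ was obtained for $d=1$ in \cite{JB,ABBN} and for general $d$ in \cite{DWX}. The best such result known to us is Maitre's dimension-free inequality \cite{M2},
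\begin{equation}\label{eq:maitre}
J_{st}(W_n)\le\frac{2\kappa}{n-1+2\kappa}\,J_{st}(X),
\end{equation}
with its entropic analogue. In that setting one can choose $S^2\le\min\{\kappa J_{st}(X),(\kappa-1)d\}$. So the coefficient $2S^2$ of $1/n$ in \eqref{eq:intro} never exceeds the one in \eqref{eq:maitre}, and it stays bounded however large $J_{st}(X)$ is. For small $n$, both \eqref{eq:nps} and \eqref{eq:maitre} may still be better than \eqref{eq:intro}. Univariate bounds for non-identical summands can be found in \cite{Dung}.

The exponentially fast loss of the initial information has a second use. Bobkov, Chistyakov and G\"otze \cite{BCGent,BCG} expanded relative entropy and Fisher information in powers of $1/n$, for a fixed law with enough moments. Under the stronger assumption of a Poincar\'e inequality, we prove such expansions to every order with constants free of the dimension. They hold beyond a threshold which is logarithmic in the Fisher information of an initial block of summands (Theorem \ref{thm:exp}). For i.i.d.\ log-concave summands, the entropic bound $Cd/n$ is due to Maitre \cite{M1}. Using the recent results of \cite{BKL,SZ,CK}, we show that for $n\ge C\log(2d)$ the largest possible Fisher information distance and relative entropy are $2d/n$ and $d/(3n)$, up to $O(d/n^2)$ (Corollary \ref{cor:lc}).

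Our starting point is the device of \cite[Section III]{NPS}, which pairs the Stein matrix of one summand with the score of another. We postpone the use of a score, and first accumulate a product of about $n/(1+s)$ centered Stein matrices. The resulting terms are degenerate $U$-statistics, to which Hoeffding's orthogonality \cite{H} applies; its use for Fisher information follows Madiman and Barron \cite{MB}. The expansions also draw on polynomial projections of the score, which go back at least to \cite{Jar}, and on iterated Poincar\'e inequalities, as in Fathi's work on higher-order Stein kernels \cite{F}.

Section \ref{sec:def} fixes the notation. The representation formulae are in Section \ref{sec:rep}, the information bounds in Section \ref{sec:bounds}, and the extremal examples in Section \ref{sec:sharp}. Section \ref{sec:exp} contains the expansions and their application to log-concave laws.

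\section{Scores, Stein matrices and third moments}\label{sec:def}

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean (Hilbert--Schmidt) norm and inner product of vectors, matrices and tensors. The $L^2$ norm is $\|\cdot\|_2$, and $\preceq$ is the order on symmetric matrices. Test functions are the elements of $C_c^\infty(\R^d)$. For any $X$ we set $X^{(t)}=\sqrt t\,X+\sqrt{1-t}\,Z$, with $Z$ standard Gaussian and independent of $X$.

\begin{definition}
A \emph{score} $\rho_X$ and a \emph{Stein matrix} $\tau_X$ of a centered square-integrable vector $X$ are defined by requiring, for all test functions $\varphi$,
\begin{equation}\label{eq:def}
E[\rho_X(X)\varphi(X)]=-E[\nabla\varphi(X)],\qquad
E[\tau_X(X)\nabla\varphi(X)]=E[X\varphi(X)].
\end{equation}
Both are always taken to be square integrable. The \emph{Fisher information matrix} is $J(X)=E[\rho_X(X)\rho_X(X)^T]$. For isotropic $X$ we put
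\[
\mathcal J(X)=E[(\rho_X(X)+X)(\rho_X(X)+X)^T],\qquad J_{st}(X)=\tr\mathcal J(X),
\]
with $J_{st}(X)=\infty$ if there is no score. The relative entropy of $X$ with respect to $Z$ is denoted by $D(X\|Z)$.
\end{definition}

Multiplying by cutoffs extends \eqref{eq:def} to all smooth $\varphi$ with $\varphi(X),\nabla\varphi(X)\in L^2$. For isotropic $X$ this gives $E\rho_X(X)=0$, $E\tau_X(X)=\Id$ and $J(X)=\Id+\mathcal J(X)$. By Cauchy--Schwarz it also gives
\begin{equation}\label{eq:var}
J_{st}(X)\ge\frac{\big(E[\langle X,Q(X)\rangle-\operatorname{div}Q(X)]\big)^2}{E|Q(X)|^2}
\end{equation}
for vector fields $Q$ whose components are such functions.

We use the following standard facts (see \cite{Jbook} and \cite[Section II]{NPS}). If $Y$ is independent of $X$, then $E[\rho_X(X)\mid X+Y]$ is the score of $X+Y$. In particular $X^{(t)}$ has a score whenever $t<1$. If $X$ has a score, then $J(X^{(t)})\preceq tJ(X)+(1-t)\Id$. Finally, for isotropic $X$, de Bruijn's identity reads
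\begin{equation}\label{eq:db}
D(X\|Z)=\int_0^1J_{st}(X^{(t)})\,\frac{dt}{2t}.
\end{equation}

The next lemma isolates the part of a Stein matrix which is dictated by third moments. Moment bounds of this kind appear in \cite{LNP}, and the Bessel argument is used for the moment map in \cite{CK}.

\begin{lemma}\label{lem:third}
Let $X$ be isotropic with a Stein matrix, and put $U=\tau_X(X)-\Id$. Then $E|X|^4<\infty$. Let $L=\frac12E[X^{\otimes3}]$, and let $L(x)$ be the matrix with entries $\sum_cL_{abc}x_c$, so that $L(x)y=L(y)x$. Then $E[U_{ab}X_c]=L_{abc}+A_{abc}$, where $A$ is antisymmetric in its last two indices. Moreover, for $w\in\R^d$,
\[
|L|^2+|A|^2\le E|U|^2,\qquad E|U-L(X)|^2=E|U|^2-|L|^2,\qquad |L(w)|^2\le E|U^Tw|^2.
\]
\end{lemma}
\begin{proof}
In this lemma, subscripts denote coordinates. The function $x_a^3/(1+\varepsilon x_a^2)$ has derivative between $0$ and $3x_a^2/(1+\varepsilon x_a^2)$. By \eqref{eq:def}, the finite number $m_\varepsilon=E[X_a^4/(1+\varepsilon X_a^2)]$ therefore satisfies $m_\varepsilon\le3\|\tau_X(X)_{aa}\|_2\sqrt{m_\varepsilon}$. Letting $\varepsilon\to0$ gives the fourth moment.

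We may now take $\varphi(x)=x_bx_c$, and obtain $2L_{abc}=E[U_{ab}X_c]+E[U_{ac}X_b]$. This is the stated decomposition, and $\langle L,A\rangle=0$. The coordinates of $X$ are orthonormal, so the first inequality is Bessel's. The equality follows from $E\langle U,L(X)\rangle=E|L(X)|^2=|L|^2$. Lastly, $L(w)$ is the symmetric part of $E[(U^Tw)X^T]$, and Bessel's inequality applies again.
\end{proof}

\section{Iterated representation formulae}\label{sec:rep}

In this section and the next, $X_1,\dots,X_n$ are independent and isotropic, with Stein matrices $\tau_i$. We attach $U_i,L_i,A_i$ to $X_i$ as in Lemma \ref{lem:third}. We fix $s>0$ such that
\begin{equation}\label{eq:row}
E[U_iU_i^T]\preceq s\,\Id\quad\text{for all }i,
\end{equation}
put $\theta=s/(1+s)$, and assume $n\ge3(1+s)$. Where indicated we also require
\begin{equation}\label{eq:col}
E[U_i^TU_i]\preceq s\,\Id\quad\text{for all }i.
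\end{equation}
The two conditions coincide for symmetric Stein matrices.

Fix $0<t\le1$. Let $Y_i=\sqrt t\,X_i+\sqrt{1-t}\,Z_i$, with independent standard Gaussian vectors $Z_i$, and let $\Sigma=\sum_iY_i$. We realise $W_n^{(t)}$ as $\Sigma/\sqrt n$. In this section we assume that each $Y_i$ has a score $\rho_i=\rho_{Y_i}(Y_i)$, which is a restriction only when $t=1$.

For a test function $\varphi$, we abbreviate $\varphi(\Sigma)$ and $(\nabla\varphi)(\Sigma)$ to $\varphi$ and $\nabla\varphi$. Let $F$ be an integrable random matrix with $d$ columns which depends only on the pairs $(X_k,Z_k)$ with $k\ne j$. Conditioning on these pairs gives
\[
E[FX_j\varphi]=\sqrt t\,E[F(\Id+U_j)\nabla\varphi],\qquad E[FZ_j\varphi]=\sqrt{1-t}\,E[F\nabla\varphi].
\]
Together with the definition of the score, this yields
\begin{align}
E[F\nabla\varphi]&=-E[F\rho_j\varphi],\label{eq:i1}\\
E[F\nabla\varphi]&=E[FY_j\varphi]-tE[FU_j\nabla\varphi],\label{eq:i2}\\
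E[F(X_j-\sqrt t\,Y_j)\varphi]&=\sqrt t\,(1-t)E[FU_j\nabla\varphi].\label{eq:i3}
\end{align}

Let $\Av_k$ denote the average over all ordered $k$-tuples $\mathbf i=(i_1,\dots,i_k)$ of distinct indices. A square-integrable family $(h_{\mathbf i})$ is \emph{degenerate of order $k$} if $h_{\mathbf i}$ depends only on the pairs $(X_i,Z_i)$ with $i\in\mathbf i$, and integrating out any one of these pairs gives zero. Such variables are orthogonal when their index sets differ, and in particular when their orders differ. Applying Jensen's inequality to the $k!$ orderings of each set, we get
\begin{equation}\label{eq:hoef}
E|\Av_kh_{\mathbf i}|^2\le\binom nk^{-1}\Av_kE|h_{\mathbf i}|^2.
\end{equation}

\begin{lemma}\label{lem:iter}
Let $(M_{ij})$ be a degenerate family of order $2$ of matrices with $d$ columns. There is a random vector $R$, which is a sum of averages of degenerate families of orders at least $3$, such that $E[R\varphi]=\Av_2E[M_{ij}\nabla\varphi]$ for all test functions and
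\[
nE|R|^2\le\frac{17\Av_2E|M_{ij}|^2}{(n-1)(n-2)}+n^2\theta^{n-1}\Lambda .
\]
Here one may take
\begin{enumerate}
\item[(a)] $\Lambda=s^{-2}\max_{i\ne j}E|M_{ij}|^2\cdot\Av_1\|\mathcal J(Y_i)\|_{\op}$ in all cases;
\item[(b)] $\Lambda=\Av_1J_{st}(Y_i)$, if \eqref{eq:col} holds and $E[M_{ij}^TM_{ij}]\preceq s^2\Id$ for all $i\ne j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $m=\lfloor(n+1)/(1+s)\rfloor$, so that $3\le m\le n$. For a $k$-tuple with $3\le k\le m$, put
\[
\Pi_{\mathbf i}=M_{i_1i_2}(-tU_{i_3})\cdots(-tU_{i_{k-1}}),\qquad e_k=\Av_kE[\Pi_{\mathbf i}\nabla\varphi].
\]
The matrix $\Pi_{\mathbf i}$ does not involve the last index $i_k$, and it equals $M_{i_1i_2}$ when $k=3$. For $k<m$, \eqref{eq:i2} gives $e_k=\Av_kE[\Pi_{\mathbf i}Y_{i_k}\varphi]+e_{k+1}$. By \eqref{eq:i1}, $e_m=-\Av_mE[\Pi_{\mathbf i}\rho_{i_m}\varphi]$. Thus $e_3=E[R\varphi]$, where
\[
R=\sum_{k=3}^{m-1}\Av_k\Pi_{\mathbf i}Y_{i_k}-\Av_m\Pi_{\mathbf i}\rho_{i_m}.
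\]
Each of these families is degenerate, because $(M_{ij})$ is degenerate and the other factors are independent and centered.

Integrating the factors from right to left and using \eqref{eq:row}, we find $E|\Pi_{\mathbf i}|^2\le s^{k-3}E|M_{i_1i_2}|^2$. Also
\[
E|\Pi_{\mathbf i}Y_{i_k}|^2=E|\Pi_{\mathbf i}|^2,\qquad
E|\Pi_{\mathbf i}\rho_{i_m}|^2=E|\Pi_{\mathbf i}|^2+\tr\big(E[\Pi_{\mathbf i}^T\Pi_{\mathbf i}]\,\mathcal J(Y_{i_m})\big).
\]
The average of the last trace over $m$-tuples is at most $s^{m-1}\Lambda$. In case (a) this follows from the bound on $E|\Pi_{\mathbf i}|^2$. In case (b), integrating from left to right gives $E[\Pi_{\mathbf i}^T\Pi_{\mathbf i}]\preceq s^{m-1}\Id$. With $r_k=ns^{k-1}/\binom nk$, orthogonality and \eqref{eq:hoef} now give
\[
nE|R|^2\le s^{-2}\Av_2E|M_{ij}|^2\sum_{k=3}^mr_k+r_m\Lambda .
\]

It remains to estimate the $r_k$. The ratio $r_k/r_{k-1}=ks/(n-k+1)$ exceeds $1$ for $k>m$. For $k\le m$ it is at most $k/m$, since $n-m+1\ge ms$. Hence, if $m\ge4$,
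\[
\sum_{k=3}^mr_k\le r_3\Big(1+\frac4m+\frac{20(m-4)}{m^2}\Big)\le\frac{14}5\,r_3\le\frac{17s^2}{(n-1)(n-2)},
\]
and the final bound is clear if $m=3$. Moreover $r_m$ is the smallest of $r_1,\dots,r_n$, so
\[
\frac{n^2}{r_m}\ge\sum_{k=1}^n\frac k{r_k}=\sum_{k=1}^n\binom{n-1}{k-1}s^{1-k}=\theta^{1-n}.\qedhere
\]
\end{proof}

To reach the optimal constant for $t<1$, we first replace the linear part $L_i(X_i)$ of $U_i$ by $\sqrt t\,L_i(Y_i)$. By \eqref{eq:i3}, the cost is a term of higher order.

\begin{theorem}\label{thm:rep}
Put
\[
G_i=t\big(U_i-L_i(X_i)\big)+t^{3/2}L_i(Y_i),\qquad M_{ij}=t^{3/2}(1-t)L_i(Y_j)U_i-t^2U_iU_j.
\]
Let $B=\Av_2G_iY_j$, and let $R$ be given by Lemma \ref{lem:iter}. Then $W=W_n^{(t)}$ satisfies
\[
\rho_W(W)+W=\sqrt n\,E[B+R\mid W],\qquad \mathcal J(W)\preceq nE[BB^T]+nE[RR^T].
\]
\end{theorem}
\begin{proof}
We have $\rho_W(W)+W=\sqrt n\,(\rho_\Sigma(\Sigma)+\Sigma/n)$. Two applications of \eqref{eq:i2} give
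\[
E[(\rho_\Sigma(\Sigma)+\Sigma/n)\varphi]=t\Av_1E[U_i\nabla\varphi]=\Av_2\big(tE[U_iY_j\varphi]-t^2E[U_iU_j\nabla\varphi]\big).
\]
By the symmetry of $L_i$,
\[
tU_iY_j=G_iY_j+tL_i(Y_j)(X_i-\sqrt t\,Y_i).
\]
Apply \eqref{eq:i3} to the last term, in the index $i$ and with $F=L_i(Y_j)$. The right-hand side of the first display becomes $E[B\varphi]+\Av_2E[M_{ij}\nabla\varphi]=E[(B+R)\varphi]$, which proves the representation. The family $(G_iY_j)$ is degenerate of order $2$, so $E[BR^T]=0$. The matrix inequality follows from Jensen's inequality.
\end{proof}

\begin{cor}\label{cor:op}
If the $X_i$ are i.i.d.\ and have a score, \eqref{eq:row} holds and $n\ge3(1+s)$, then
\[
\|\mathcal J(W_n)\|_{\op}\le3+n^2\theta^{n-1}\|\mathcal J(X_1)\|_{\op}.
\]
\end{cor}
\begin{proof}
Take $t=1$, so that $G_i=U_i$ and $M_{ij}=-U_iU_j$, and let $|u|=1$. By \eqref{eq:hoef}, $nE\langle u,B\rangle^2\le2s/(n-1)\le2/3$. The variable $\langle u,R\rangle$ is the one that Lemma \ref{lem:iter} builds from the rows $u^TM_{ij}$, and $E|u^TM_{ij}|^2\le s^2$. Case (a) gives $nE\langle u,R\rangle^2\le17/9+n^2\theta^{n-1}\|\mathcal J(X_1)\|_{\op}$.
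\end{proof}

\section{Sharp information bounds for sums}\label{sec:bounds}

Set
\[
S^2=\frac1n\sum_{i=1}^nE|U_i|^2,\qquad \ell^2=\frac1n\sum_{i=1}^n|L_i|^2=\frac1{4n}\sum_{i=1}^n\big|E[X_i^{\otimes3}]\big|^2.
\]
Lemma \ref{lem:third} shows that $\ell^2\le S^2$, so the next result implies \eqref{eq:intro}.

\begin{theorem}\label{thm:main}
Let $X_1,\dots,X_n$ be independent isotropic vectors in $\R^d$ whose Stein matrices satisfy \eqref{eq:row} and \eqref{eq:col}. If $n\ge3(1+s)$ and $0<t\le1$, then
\begin{equation}\label{eq:main}
J_{st}(W_n^{(t)})\le\frac{t^2(S^2-\ell^2)+2t^3\ell^2}{n-1}+\frac{(1+17s)\,t^2S^2}{(n-1)(n-2)}+n\theta^{n-1}\sum_{i=1}^nJ_{st}(X_i^{(t)}).
\end{equation}
\end{theorem}
\begin{proof}
We may assume that the last sum is finite. By Theorem \ref{thm:rep}, it suffices to bound $nE|B|^2$ and $nE|R|^2$.

By Lemma \ref{lem:third}, $E\langle U_i-L_i(X_i),L_i(Y_i)\rangle=\sqrt t\,\langle A_i,L_i\rangle=0$. The same lemma then gives
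\[
E|G_i|^2=t^2\big(E|U_i|^2-|L_i|^2\big)+t^3|L_i|^2,\qquad E[(G_i)_{ab}(Y_i)_c]=t^{3/2}(L_i+A_i)_{abc}.
\]
For $i\ne j$ we have $E|G_iY_j|^2=E|G_i|^2$ and
\[
E\langle G_iY_j,G_jY_i\rangle=\sum_{a,b,c}E[(G_i)_{ab}(Y_i)_c]\,E[(G_j)_{ac}(Y_j)_b]=t^3\big(\langle L_i,L_j\rangle-\langle A_i,A_j\rangle\big).
\]
All other cross terms in $E|B|^2$ vanish. Furthermore
\[
\sum_{i\ne j}\langle L_i,L_j\rangle\le n(n-1)\ell^2,\qquad
-\sum_{i\ne j}\langle A_i,A_j\rangle=\sum_i|A_i|^2-\Big|\sum_iA_i\Big|^2\le nS^2.
\]
Therefore
\begin{equation}\label{eq:B}
nE|B|^2\le\frac{t^2(S^2-\ell^2)+2t^3\ell^2}{n-1}+\frac{t^3S^2}{(n-1)^2}.
\end{equation}

We turn to $R$. By \eqref{eq:row}, $E|U_iU_j|^2\le sE|U_i|^2$ and $E|L_i(Y_j)U_i|^2\le s|L_i|^2\le sE|U_i|^2$. Since $t^{3/2}(1-t)+t^2\le t$, the triangle inequality gives $\Av_2E|M_{ij}|^2\le st^2S^2$. Now let $|v|=1$. By \eqref{eq:col}, $E|U_iU_jv|^2\le s^2$. Lemma \ref{lem:third} and \eqref{eq:row} give $|L_i(w)|^2\le s|w|^2$ for all $w$, whence
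\[
E|L_i(Y_j)U_iv|^2=E|L_i(U_iv)Y_j|^2=E|L_i(U_iv)|^2\le sE|U_iv|^2\le s^2.
\]
Thus $E[M_{ij}^TM_{ij}]\preceq s^2\Id$, and case (b) of Lemma \ref{lem:iter} yields
\[
nE|R|^2\le\frac{17st^2S^2}{(n-1)(n-2)}+n\theta^{n-1}\sum_iJ_{st}(Y_i).
\]
Adding \eqref{eq:B} completes the proof.
\end{proof}

\begin{remark}{\rm
For $t<1$ no information about the scores is needed. The formula $\rho_i+Y_i=t(1-t)^{-1/2}E[U_iZ_i\mid Y_i]$ of \cite[Section III]{NPS} bounds the last term of \eqref{eq:main} by $n^2\theta^{n-1}t^2S^2/(1-t)$. Consequently
\[
J_{st}(W_n^{(t)})\le\big(\max(t^2,2t^3)+O(1/n)\big)\frac{S^2}{n},
\]
with an implied constant depending only on $s$ and $t$.}
\end{remark}

Integrating \eqref{eq:main} against $dt/(2t)$, and using \eqref{eq:db} on both sides, gives a bound which is finite as soon as the summands have finite relative entropy.

\begin{cor}\label{cor:ent}
Under the assumptions of Theorem \ref{thm:main},
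\[
D(W_n\|Z)\le\frac{3S^2+\ell^2}{12(n-1)}+\frac{(1+17s)S^2}{4(n-1)(n-2)}+n\theta^{n-1}\sum_{i=1}^nD(X_i\|Z).
\]
The first term is at most $S^2/(3(n-1))$.
\end{cor}

\section{Optimality of the constants}\label{sec:sharp}

Parts (i) and (ii) below show that neither of the coefficients $2t^3$ and $t^2$ in the first term of \eqref{eq:main} can be lowered, and that the same is true of the entropic constant $1/3$. Part (iii) shows that, at $t=1$, the coefficient of the last term is optimal up to a factor $n^2$.

\begin{prop}\label{prop:sharp}
Let the summands be i.i.d.\ copies of $X$, and let $0<t\le1$.
\begin{enumerate}
\item[(i)] There is a real $X$ with finite Fisher information and $\ell^2=S^2=s=1/3$ such that $nJ_{st}(W_n^{(t)})\to2t^3S^2$ and $nD(W_n\|Z)\to S^2/3$.
\item[(ii)] In each dimension $d$ there is an $X$ with $\ell=0$, $s=1/4$, $S^2\le d/4$ and $J_{st}(X^{(t)})\le d$, such that for every $n$
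\[
\liminf_{d\to\infty}\frac{J_{st}(W_n^{(t)})}{d/4}\ge\frac{t^2}{n}.
\]
\item[(iii)] Fix $s>0$ and $n$. If $a,b\ge0$ are such that $J_{st}(W_n)\le a+bJ_{st}(X)$ for all real isotropic $X$ having a score and satisfying \eqref{eq:row}, then $b\ge\theta^{n-1}$.
\end{enumerate}
\end{prop}
\begin{proof}
(i) Let $X$ be a standardised Gamma variable of shape $3$. It has finite Fisher information, and $\tau_X(x)=1+x/\sqrt3$, so $\ell^2=S^2=1/3$. For $W=W_n^{(t)}$ we have $EW^3=2t^{3/2}\ell/\sqrt n$ and $\Var(W^2)\to2$. Taking $Q(w)=w^2-1$ in \eqref{eq:var} gives $\liminf nJ_{st}(W)\ge2t^3S^2$. By Fatou's lemma and \eqref{eq:db}, $\liminf nD(W_n\|Z)\ge S^2/3$. Section \ref{sec:bounds} provides the matching upper bounds.

In the other two parts we take $X=\sqrt\xi\,Z$, where $\xi>0$ has mean one and is independent of $Z$. Gaussian integration by parts shows that $E[\xi\mid X]\,\Id$ is a Stein matrix and that $-E[Z/\sqrt\xi\mid X]$ is the score. So \eqref{eq:row} and \eqref{eq:col} hold whenever $s\ge\Var\xi$, and $J(X)\preceq E[1/\xi]\,\Id$. Moreover $W_n^{(t)}$ has the law of $\sqrt\zeta\,Z$, with $\zeta=1-t+\frac tn\sum_i\xi_i$.

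(ii) Let $\xi$ be uniform on $\{1/2,3/2\}$. The stated properties of $X$ follow, and $v=\Var\zeta=t^2/(4n)$. For $W=W_n^{(t)}$ and $Q(w)=(|w|^2/d-1)w$,
\[
E[\langle W,Q(W)\rangle-\operatorname{div}Q(W)]=(d+2)E\zeta^2-d-2=(d+2)v.
\]
As $d\to\infty$, $E|Q(W)|^2/d\to E[(\zeta-1)^2\zeta]=v$, because $\zeta-1$ is symmetric. Now apply \eqref{eq:var}.

(iii) Let $\xi$ equal $\varepsilon\in(0,1)$ with probability $\theta$, and $(1-\theta\varepsilon)/(1-\theta)$ otherwise. Then $\Var\xi=s(1-\varepsilon)^2\le s$ and $J_{st}(X)\le\theta/\varepsilon$. With probability $\theta^n$ all the $\xi_i$ equal $\varepsilon$, and then $V=W_n/\sqrt\varepsilon$ is standard Gaussian. Otherwise its conditional variance is at least $1/(n\varepsilon)$. Hence, for every nonzero test function $q$,
\[
\varepsilon J(W_n)=J(V)\ge\frac{(Eq'(V))^2}{Eq(V)^2}\longrightarrow\theta^n\frac{(Eq'(Z))^2}{Eq(Z)^2}\qquad(\varepsilon\to0).
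\]
The last ratio tends to $1$ along cutoffs of $q(x)=x$. Multiplying the assumed inequality by $\varepsilon$ and passing to the limit gives $\theta^n\le b\theta$.
\end{proof}

\section{Connection with the expansions of Bobkov, Chistyakov and G\"otze}\label{sec:exp}

From now on the $X_i$ are i.i.d.\ copies of an isotropic vector $X$. For $d=1$, finite fourth moment and eventually finite Fisher information, it is shown in \cite{BCG} that $nJ_{st}(W_n)\to2\ell^2$. Proposition \ref{prop:sharp}(ii) shows that, for general Stein matrices, the error in such a limit is not $o(S^2)$ uniformly in $d$. We now prove that a Poincar\'e inequality restores uniformity, to every order.

Assume that $\Var\varphi(X)\le\kappa E|\nabla\varphi(X)|^2$ for all smooth $\varphi$ with $\varphi(X)\in L^2$. We take $\kappa>1$, which is no restriction. Recall that $X$ then has moments of all orders, and that Poincar\'e constants are subadditive over independent sums. The following construction is that of Courtade, Fathi and Pananjady \cite{CFP}.

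\begin{lemma}\label{lem:cfp}
The vector $X$ has a Stein matrix with $E[UU^T]\preceq(\kappa-1)\Id$ and $E|U|^2\le\kappa J_{st}(X)$.
\end{lemma}
\begin{proof}
On the $L^2$ closure of the gradients $\nabla\varphi(X)$ of test functions, the functional $\nabla\varphi(X)\mapsto E[\langle u,X\rangle\varphi(X)]$ has norm at most $\sqrt\kappa\,|u|$. Its Riesz representative is linear in $u$; call it $\tau(X)^Tu$. Then $\tau$ is a Stein matrix, and $\Id+E[UU^T]=E[\tau(X)\tau(X)^T]\preceq\kappa\,\Id$. Constant vectors belong to the closure. So if $X$ has a score, $U^Tu$ is the representative of $\nabla\varphi(X)\mapsto E[\langle u,\rho_X(X)+X\rangle\varphi(X)]$, whose squared norm is at most $\kappa\,u^T\mathcal J(X)u$.
\end{proof}

\begin{theorem}\label{thm:exp}
Let $X$ be isotropic with Poincar\'e constant at most $\kappa$, and let $S^2=E|U|^2$ for any Stein matrix of $X$. Suppose that $J(W_{n_0})\preceq K\,\Id$ for some $n_0\ge1$ and $K\ge2$. There are numbers $\alpha_j,\delta_j$, depending only on the law of $X$, with $\alpha_1=2\ell^2$ and $\delta_1=\ell^2/3$, such that the following holds. For every integer $p\ge2$ there is a constant $C$, depending only on $p$ and $\kappa$, such that $|\alpha_j|+|\delta_j|\le CS^2$ for $j<p$ and, whenever $n\ge Cn_0\log K$,
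\begin{equation}\label{eq:exp}
\Big|J_{st}(W_n)-\sum_{j=1}^{p-1}\frac{\alpha_j}{n^j}\Big|+\Big|D(W_n\|Z)-\sum_{j=1}^{p-1}\frac{\delta_j}{n^j}\Big|\le\frac{CS^2}{n^p}.
\end{equation}
\end{theorem}
\begin{proof}
Constants $C$ depend only on $p$ and $\kappa$. Write $\Sigma_k=X_1+\dots+X_k$. If $\varphi$ is the sum of a polynomial and a test function, and $1\le k\le p$, put $\varphi_k(x)=E\varphi(x+\Sigma_n-\Sigma_k)$. Then $E\nabla^l\varphi_k(\Sigma_k)=E\nabla^l\varphi(\Sigma_n)$. If these tensors vanish for $0\le l<r$, where $r\le p+1$, repeated use of the Poincar\'e inequality for $\Sigma_k$ gives
\begin{equation}\label{eq:poinc}
\|\varphi_k(\Sigma_k)\|_2+\|\nabla\varphi_k(\Sigma_k)\|_2\le C\|\nabla^r\varphi_k(\Sigma_k)\|_2.
\end{equation}

\emph{Step 1: a smoothing estimate.} Let $N=\lfloor(n-p)/((p+1)n_0)\rfloor$. The vector $W_{n_0}$ has Poincar\'e constant at most $\kappa$. By Lemma \ref{lem:cfp}, we may apply Corollary \ref{cor:op} to $N$ copies of it, with $s=\kappa-1$. If the constant in the condition $n\ge Cn_0\log K$ is large enough, then $N\ge3\kappa$ and $N^2\theta^{N-1}K\le1$. It follows that $J(W_{Nn_0})\preceq5\,\Id$, and hence $J(\Sigma_{Nn_0})\preceq(C/n)\Id$.

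Choose $p+1$ disjoint blocks of $Nn_0$ indices in $\{p+1,\dots,n\}$, and let $\Xi$ be the tensor product of the scores of the block sums. For a test function $\varphi$, integrating by parts once in each block gives
\[
\nabla^{p+1}\varphi_k(x)=(-1)^{p+1}E[\Xi\,\varphi(x+\Sigma_n-\Sigma_k)].
\]
By independence, $E\langle T,\Xi\rangle^2\le Cn^{-p-1}|T|^2$ for every deterministic tensor $T$. By Cauchy--Schwarz,
\begin{equation}\label{eq:smooth}
\|\nabla^{p+1}\varphi_k(\Sigma_k)\|_2\le Cn^{-(p+1)/2}\|\varphi(\Sigma_n)\|_2,\qquad 1\le k\le p.
\end{equation}

\emph{Step 2: Appell polynomials.} Let $\mathcal E$ be the Euclidean space of sequences $a=(a_1,\dots,a_p)$, where $a_l$ is a symmetric $l$-tensor. There is a unique polynomial $P_a^{(n)}$ of degree at most $p$ with
\[
EP_a^{(n)}(\Sigma_n)=0,\qquad E\nabla^lP_a^{(n)}(\Sigma_n)=a_l\quad(1\le l\le p),
\]
because this linear system is triangular. Uniqueness gives $(P_a^{(n)})_k=P_a^{(k)}$. The Hoeffding decomposition is therefore
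\[
P_a^{(n)}(\Sigma_n)=\sum_{k=1}^p\ \sum_{i_1<\dots<i_k}(H_ka)(X_{i_1},\dots,X_{i_k}),
\]
with degenerate kernels that do not depend on $n$:
\[
(H_ka)(x_1,\dots,x_k)=\sum_{\emptyset\ne I\subset\{1,\dots,k\}}(-1)^{k-|I|}P_a^{(|I|)}\Big(\sum_{i\in I}x_i\Big).
\]

Suppose that only the component $a_l$ is nonzero. Then $P_a^{(n)}$ has degree $l$ and $\nabla^lP_a^{(n)}=a_l$, so \eqref{eq:poinc} gives
\begin{equation}\label{eq:H}
\|H_ka\|_2+\|\nabla P_a^{(1)}(X)\|_2\le C|a|.
\end{equation}
Each monomial of $P_a^{(n)}(\Sigma_n)$ involves at most $l$ summands. Hence $H_ka=0$ for $k>l$, and $H_la=\langle a_l,x_1\otimes\dots\otimes x_l\rangle$, which has norm $|a_l|$ by isotropy. By linearity, \eqref{eq:H} holds on all of $\mathcal E$.

The Gram operator of the map $a\mapsto P_a^{(n)}(\Sigma_n)$ is $\Gamma_n=\sum_k\binom nkH_k^*H_k$. Only terms with $k\le\min(l,l')$ contribute to its $(l,l')$ block. Let $\Delta_n$ multiply the $l$th component by $l!/n^l$. Then $\Gamma_n\Delta_n=\Phi(1/n)$, where $\Phi$ is an operator-valued polynomial of degree at most $p$, with coefficients of operator norm at most $C$. Moreover $\Phi(0)$ is block lower triangular with $p$ identity blocks on the diagonal, so $\|\Phi(0)^{-1}\|_{\op}\le C$. By a Neumann series, $\Phi(z)^{-1}$ is analytic and bounded by $C$ on a complex disc $|z|\le1/C$. For $n\ge C$ we thus have $\Gamma_n^{-1}=\Delta_n\Phi(1/n)^{-1}$.

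\emph{Step 3: the polynomial part of the score.} Fix a unit vector $u$. Put $\sigma=\|U^Tu\|_2$ and $g=\langle u,\rho_{\Sigma_n}(\Sigma_n)+\Sigma_n/n\rangle$. Then $Eg=0$ and $u^T\mathcal J(W_n)u=n\|g\|_2^2$. By \eqref{eq:def} and exchangeability,
\begin{equation}\label{eq:g}
E[g\,\varphi(\Sigma_n)]=E\langle U^Tu,\nabla\varphi_1(X)\rangle .
\end{equation}
Therefore $E[gP_a^{(n)}(\Sigma_n)]=\langle\beta,a\rangle$ for some $\beta\in\mathcal E$ independent of $n$, and $|\beta|\le C\sigma$ by \eqref{eq:H}. We have $\beta_1=0$ because $EU=0$, and $\beta_2=L(u)$ by Lemma \ref{lem:third}.

The orthogonal projection of $g$ on the polynomials in $\Sigma_n$ of degree at most $p$ is $\hat g=P_b^{(n)}(\Sigma_n)$, where $b=\Delta_n\Phi(1/n)^{-1}\beta$. In particular $|b_l|\le C\sigma n^{-l}$. Since $H_kb$ involves only the components with $l\ge k$,
\begin{equation}\label{eq:Hb}
\|H_kb\|_2\le C\sigma n^{-k}.
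\end{equation}
Also $n\|\hat g\|_2^2=n\langle\beta,b\rangle=h(1/n)$, where
\[
h(z)=\sum_{l=2}^pl!\,z^{l-1}\big\langle\beta_l,(\Phi(z)^{-1}\beta)_l\big\rangle .
\]
This function is analytic and bounded by $C\sigma^2$ on $|z|\le1/C$, and $h(0)=0$. The triangular form of $\Phi(0)$ and the equality $\beta_1=0$ give $h'(0)=2|L(u)|^2$. By Cauchy's estimates, the Taylor polynomial of $h$ of degree $p-1$ has coefficients bounded by $C\sigma^2$, and it approximates $h(1/n)$ within $C\sigma^2n^{-p}$.

\emph{Step 4: the rest of the score.} Let $\varphi$ be a test function. Put $a_l=E\nabla^l\varphi(\Sigma_n)$ and $\psi=\varphi-E\varphi(\Sigma_n)-P_a^{(n)}$. Then $E\nabla^l\psi(\Sigma_n)=0$ for $0\le l\le p$, and $\nabla^{p+1}\psi=\nabla^{p+1}\varphi$. By \eqref{eq:poinc} and \eqref{eq:smooth},
\[
\|\psi_k(\Sigma_k)\|_2+\|\nabla\psi_k(\Sigma_k)\|_2\le Cn^{-(p+1)/2}\|\varphi(\Sigma_n)\|_2,\qquad 1\le k\le p.
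\]
As $g-\hat g$ is orthogonal to polynomials of degree at most $p$, \eqref{eq:g} and the Hoeffding decomposition of $\hat g$ give
\begin{align*}
E[(g-\hat g)\varphi(\Sigma_n)]&=E[(g-\hat g)\psi(\Sigma_n)]\\
&=E\langle U^Tu,\nabla\psi_1(X)\rangle-\sum_{k=1}^p\binom nkE\big[(H_kb)(X_1,\dots,X_k)\,\psi_k(\Sigma_k)\big].
\end{align*}
By \eqref{eq:Hb}, this is at most $C\sigma n^{-(p+1)/2}\|\varphi(\Sigma_n)\|_2$ in absolute value. Test functions are dense in $L^2$ of the law of $\Sigma_n$, so
\[
0\le u^T\mathcal J(W_n)u-h(1/n)=n\|g-\hat g\|_2^2\le C\sigma^2n^{-p}.
\]
Now sum over $u$ in an orthonormal basis. The values of $\sigma^2$ add up to $S^2$, and those of $|L(u)|^2$ to $\ell^2$. This proves the claims about $J_{st}$ and the $\alpha_j$. These coefficients do not depend on $p$, by uniqueness of asymptotic expansions.

\emph{Step 5: entropy.} The vector $X^{(t)}$ satisfies the hypotheses with the same $\kappa$, $n_0$ and $K$. It has the Stein matrix $\Id+tE[U\mid X^{(t)}]$, whose squared discrepancy is at most $t^2S^2$, and its tensor $L$ is $t^{3/2}$ times that of $X$. So $J_{st}(W_n^{(t)})$ has an expansion with error at most $Ct^2S^2n^{-p}$, coefficients $|\alpha_j(t)|\le Ct^2S^2$, and $\alpha_1(t)=2t^3\ell^2$. The $\alpha_j(t)$ are measurable, being successive limits in $n$ of measurable functions. We conclude by \eqref{eq:db}, with $\delta_j=\int_0^1\alpha_j(t)\,dt/(2t)$.
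\end{proof}

A log-concave vector may have infinite Fisher information, as uniform laws on convex bodies do. But $K$ enters Theorem \ref{thm:exp} only through its logarithm, so the following crude bound is enough.

\begin{lemma}\label{lem:three}
If $X$ is isotropic and log-concave in $\R^d$, then $J(W_3)\preceq Cd^2\,\Id$ with $C$ universal.
\end{lemma}
\begin{proof}
By \cite[Theorem 5.14]{LV}, the density $f$ of $X$ satisfies $f(z)\ge e^{-C_0d}\sup f$ for $|z|\le1/9$, with $C_0$ universal. Let $|u|=1$ and $0<\varepsilon<1$. Log-concavity gives $f((1-\varepsilon)x\pm\varepsilon u/9)\ge e^{-C_0d\varepsilon}f(x)$. The two densities $f(\cdot\pm\varepsilon u/9)$ thus have a common minorant of mass $(1-\varepsilon)^de^{-C_0d\varepsilon}$, so their $L^1$ distance is at most $2(C_0+1)d\varepsilon$. Divide by $2\varepsilon/9$ and let $\varepsilon\to0$. By Fatou's lemma, the total variations of $f$ along the lines parallel to $u$ have an integral over $u^\perp$ of at most $9(C_0+1)d$.

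Condition on the projections of $X_1,X_2,X_3$ on $u^\perp$. The variables $\langle u,X_i\rangle$ remain independent. The total variations $V_i$ of their conditional densities are i.i.d., with $EV_i\le9(C_0+1)d$. By \cite[Proposition 4.1]{BCG}, a sum of three independent real variables whose densities have total variations $V_1,V_2,V_3$ has Fisher information at most $(V_1V_2+V_1V_3+V_2V_3)/2$. Conditional integration by parts and Cauchy--Schwarz then give
\[
\big(E\,\partial_u\varphi(\Sigma_3)\big)^2\le\tfrac32(EV_1)^2\,E\varphi(\Sigma_3)^2
\]
for all test functions. The Riesz representation theorem yields a score for $\Sigma_3$, and the claimed bound.
\end{proof}

Our last statement is the only one that relies on two recent preprint results about isotropic log-concave vectors in $\R^d$. Their Poincar\'e constants are bounded by a universal constant (\cite[Theorem 1.1]{BKL}; see also \cite{SZ}), and they satisfy $|E[X^{\otimes3}]|^2\le4d$ \cite[Theorem 1.2]{CK}.

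\begin{cor}\label{cor:lc}
For every $p\ge2$ there is a constant $C_p$ such that, for all isotropic log-concave $X$ in $\R^d$ and all $n\ge C_p\log(2d)$, the left-hand side of \eqref{eq:exp} is at most $C_pd/n^p$. In particular, for $n\ge C_2\log(2d)$,
\[
\Big|\sup_XJ_{st}(W_n)-\frac{2d}n\Big|\le\frac{C_2d}{n^2},\qquad
\Big|\sup_XD(W_n\|Z)-\frac{d}{3n}\Big|\le\frac{C_2d}{n^2},
\]
where the suprema run over all such $X$.
\end{cor}
\begin{proof}
Apply Theorem \ref{thm:exp} with a universal $\kappa$. Take $n_0=3$ and $K=Cd^2$ from Lemma \ref{lem:three}, and $S^2\le(\kappa-1)d$ from Lemma \ref{lem:cfp}. For the last assertion take $p=2$. We have $\ell^2\le d$, with equality when the coordinates of $X$ are independent centered standard exponential variables.
\end{proof}

\end{document}
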